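# THE WORST-CASE RATE OF COORDINATE RELAXATION IN TERMS OF DIMENSION AND CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coordinate relaxation, with the indices taken in any order, for positive definite quadratic functionals of $n\ge2$ variables with condition number at most $h$. For all sufficiently large $h$, the best coefficient in Lyubich's convergence estimate is shown to be $h^{-\Theta(1+n/\log\log h)}$, with absolute implied constants.

Let $A$ be a symmetric positive definite matrix of order $n$ with condition number $h(A)$, and let $x^0$ minimize $(Ax,x)-2(f,x)$. Coordinate relaxation is the process
$$x_{k+1}=x_k-q_ka_{i_ki_k}^{-1}(u_k,e_{i_k})e_{i_k},\qquad u_k=Ax_k-f,\quad 0\le q_k\le2. \tag{1}$$
Its error is measured by $\Delta(x)=(A(x-x^0),x-x^0)$. Call a finite chain of steps *complete* if it uses every index of $\Omega=\{1,\dots,n\}$. Extending results of S. Schechter ([2]) and A. Ostrowski ([3]), Yu. I. Lyubich ([1]) proved that a complete chain of any length satisfies
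$$\Delta(x_l)\le\Delta(x_0)\bigl(1-\omega\min_{k<l}q_k(2-q_k)\bigr), \tag{2}$$
where $\omega>0$ depends only on $n$ and $h=h(A)$. His induction gives a coefficient no larger than $h^{-n}$.\*

Later estimates for arbitrary orders also lose a power of $h$ for each coordinate. For $q_k=1$, R. Meany's inequality ([5]), extended to repeated indices by V. Patel, M. Jahangoshahi and D. Maldonado ([6]), gives $\det A/\prod a_{ii}$, which can be as small as $(4/h)^{\lfloor n/2\rfloor}$. The estimate of C. S. Güntürk and N. T. Thao ([7]; see [8], Proposition 3.1) gives $\kappa_*^{-2(n-1)}$, where the regularity constant $\kappa_*$ can be of order $\sqrt h$. On the other hand, the displacement inequality of B. Kirchheim, E. Kopecká and S. Müller ([9,10]) gives $c_n/h$ for $q_k=1$, with an unspecified $c_n$. In the cyclic order, $n$ enters only logarithmically ([4]). We determine the joint dependence on $n$ and $h$ for large $h$.

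Notation: $\omega_n(h)$ is the largest $\omega$ for which (2) holds for all matrices of order at most $n$ with $h(A)\le h$. Condition S means that every index occurs infinitely often. The process then splits into consecutive minimal complete chains, called *sweeps*. We write $\nu(k)$ for the number of sweeps finished in the first $k$ steps, and $\varepsilon_p$ for the least value of $q_k(2-q_k)$ in sweep $p$. The constants $c,C,h_0$ are positive and absolute; we do not optimize them.

**Theorem 1.** *Let $h\ge h_0$ and $h(A)\le h$. Under condition S,*
$$\Delta(x_k)\le\Delta(x_0)\prod_{p=0}^{\nu(k)-1}\Bigl(1-h^{-6-Cn/\log\log h}\,\varepsilon_p\Bigr)\qquad(k=0,1,2,\dots).$$

**Theorem 2.** *For $n\ge2$ and $h\ge h_0$ there are a matrix $A$ of order $n$ with $h(A)\le h$ and a complete chain with all $q_k=1$ such that*
$$\Delta(x_l)\ge\Delta(x_0)\Bigl(1-h^{-c(1+n/\log\log h)}\Bigr)>0.$$

**Corollary 1.** *Uniformly in $n\ge2$ and $h\ge h_0$,*
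$$\log\frac1{\omega_n(h)}\asymp\Bigl(1+\frac n{\log\log h}\Bigr)\log h.$$

**Corollary 2.** *Let $h\to\infty$ and $n=n(h)\ge2$. Then $1/\omega_n(h)$ is bounded by a fixed power of $h$ if and only if $n=O(\log\log h)$.*

**Corollary 3.** *Under the assumptions of Theorem 1, let $q_k(2-q_k)\ge\varepsilon>0$ for all $k$, and let $0<\delta<1$. Then $\Delta(x_k)\le\delta\Delta(x_0)$ as soon as $\nu(k)\ge\varepsilon^{-1}h^{6+Cn/\log\log h}\log(1/\delta)$.*

Put $r_k=|(u_k,e_{i_k})|a_{i_ki_k}^{-1/2}$, so that $\Delta(x_k)-\Delta(x_{k+1})=q_k(2-q_k)r_k^2$. Put $L=1+\log_2h$ and $m=\lfloor c_0\log L\rfloor$, where $c_0$ is a small absolute constant. Throughout, $h$ is large; in particular $m\ge2$. Theorem 1 results from applying the next lemma to each sweep.

**Lemma 1.** *If $h(A)\le h$, every complete chain satisfies $\Delta(x_0)\le h^{6+5n/m}\sum_kr_k^2$.*

As in ([1]), we use induction on the dimension, but we remove $m$ coordinates at the cost of one fixed power of $h$. Three auxiliary lemmas are needed. Call a quantity *moderate* if it is at most $L^{C_1^m}$ for an absolute $C_1$ independent of $c_0$. The letters $X,X_1,\dots$ denote moderate numbers $\ge1$, and $X$ may change from line to line. Products, and powers with exponent $2^{O(m)}$, preserve moderateness. We choose $c_0$ last, so that the final $X$ is at most $h/8$.

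The first lemma is P. Shvartsman's finiteness principle ([11]). We repeat his scheme of proof because we need an explicit constant.

**Lemma 2.** *To each point $j$ of a finite metric space $(J,\rho)$ let there be assigned a nonempty affine subspace $F(j)\subset R^D$ of dimension at most $k$. If every set of at most $2^{k+1}$ points admits a $\gamma$-Lipschitz selection, then $J$ admits a $(4D)^k\gamma$-Lipschitz selection.*

**Proof.** Take $\gamma=1$ and use induction on $k$, the case $k=0$ being immediate. Let $P_j$ be the orthoprojector onto the direction of $F(j)$. For $j\ne j'$ and $\rho=\rho(j,j')$, we have
$$\operatorname{dist}^2(z,F(j'))=d^2+\sum_i\sigma_i^2\operatorname{dist}^2(z,\Pi_i)\qquad(z\in F(j)).$$
Here $d\le\rho$, the $\sigma_i$ are the nonzero singular values of $(I-P_{j'})P_j$, and the $\Pi_i$ are hyperplanes of $F(j)$.

For each triple $(j,j',i)$, attach a new point to $j$ by a segment of length $\rho/\sigma_i$, and assign $\Pi_i$ to it. Any $2^k$ new points involve at most $2^{k+1}$ old ones. A 1-Lipschitz selection on these old points has its value at $j$ within $\rho/\sigma_i$ of $\Pi_i$. Projection therefore gives a 1-Lipschitz selection on the $2^k$ new points.

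Apply the induction hypothesis to all the new points, and extend the resulting selection coordinatewise to the old ones. We obtain a map $z$ with Lipschitz constant $\gamma'=\sqrt D(4D)^{k-1}$. Let $s(j)$ be the projection of $z(j)$ onto $F(j)$. Both $|z(j)-s(j)|$ and $\operatorname{dist}(s(j),\Pi_i)$ are at most $\gamma'\rho/\sigma_i$.

Suppose $\dim F(j)\ge\dim F(j')$. Then $\|P_{j'}(I-P_j)\|\le\|(I-P_{j'})P_j\|$, so $|P_{j'}(z(j)-s(j))|\le\gamma'\rho$. Hence
$$|s(j)-s(j')|\le\operatorname{dist}(s(j),F(j'))+|P_{j'}(s(j)-z(j'))|\le(\sqrt{1+D}+2)\gamma'\rho\le(4D)^k\rho.\qquad\square$$

Until Lemma 1 is proved, we normalize $x^0=0$ and $h^{-1}I\le A\le I$. Lengths and angles refer to $\langle x,y\rangle=(Ax,y)$. Put $g_i=A^{-1}e_i$, and for $S\subset\Omega$ put
$$E_S=\operatorname{span}\{g_i:i\in S\},\qquad\pi_Sx=\sum_{i\in S}\langle x,e_i\rangle g_i.$$
Then $E_S^\perp=\operatorname{span}\{e_i:i\notin S\}$, and $|\langle x,e_i\rangle|\le|x|\le\sqrt h\,(\sum_i\langle x,e_i\rangle^2)^{1/2}$. Let $A_S$ be $A$ with the rows and columns in $S$ deleted. Define
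$$H(U)=|U|+\log_2\det(\langle g_i,g_j\rangle)_{i,j\in U},\qquad H_S(U)=H(U\cup S)-H(S).$$
By Schur's formula, $H_S$ is the function $H$ of $A_S$, whose geometry is that of the quotient by $E_S$.

The distance from $g_i$ to the span of any other $g_j$'s lies in $[1,\sqrt h]$ and decreases as the span grows. So $H$ is increasing and submodular, and $1\le H_S(\{i\})\le L$ for $i\notin S$. Moreover,
$$H(U)+H(V)-H(U\cup V)\ge1\quad\text{if the least angle between }E_U,E_V\text{ is at most }\pi/4. \tag{3}$$
For overlapping sets this follows from submodularity. For disjoint sets the left side equals $-\sum\log_2\sin^2\theta$, summed over the principal angles.

Let $R$ contain each index independently with probability $L^{-3}$, and put
$$\Psi(A)=\min_{T\subset\Omega}\{H(T)+5mL\,\mathsf EH_T(R)\},\qquad0\le\Psi(A)\le5mn/L.$$
The idea of removing correlations by conditioning, paid for by entropy, comes from the pinning lemma ([12]).

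Fix a minimizing $T$ and write $|x|_*=\operatorname{dist}(x,E_T)$. Call $S$ *regular* if all angles between $E_S$ and $E_T$ exceed $\pi/4$. Then $S\cap T=\emptyset$, and $|x|\le\sqrt2|x|_*$ on $E_S$. Using $T\setminus S$ as a competitor for $A_S$, we get from submodularity and (3)
$$\Psi(A_S)\le\Psi(A)\ \text{ for all }S,\qquad\Psi(A_S)\le\Psi(A)-1\ \text{ for nonregular }S. \tag{4}$$

Given a graph on $\Omega$, the *components* of a subset are those of the induced subgraph.

**Lemma 3.** *There is a graph $\Gamma$ on $\Omega$, of moderate degree, with the following property. Let $|S_t|\le m$ and $p_t\in E_{S_t}$ for $0\le t\le\tau$, and let all $S_t$ and all $S_t\cup S_{t+1}$ be regular. Let $V$ be a union of components of $U=S_0\cup S_\tau$. Then*

(a) $|\pi_V(p_\tau-p_0)|\le X\max_t|p_t-p_0|$;

(b) *if $V\subset S_\tau$, then $|z|\le X\operatorname{dist}(z,E_{U\setminus V})$ for $z\in E_V$.*

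**Proof.** Consider subsets of $\Omega\setminus T$ with at most $2m$ elements. Call two of them *linked* if the least angle between their subspaces, in the quotient by $E_T$, is at most $\pi/4$. For such a subset $Z$, the minimality of $T$ gives
$$5mL\,\mathsf E[H_T(R)+H_T(Z)-H_T(R\cup Z)]\le H_T(Z)\le2mL.$$
By (3) for $A_T$, the probability that $R$ contains a set linked to $Z$ is at most $2/5$. So a disjoint family of sets linked to $Z$ has at most $L^{6m}$ members. The union $K(Z)$ of a maximal such family has at most $2mL^{6m}$ elements and meets every set linked to $Z$.

Call a subset *tight* if, in every partition of it into two nonempty parts, the parts are linked. A tight set containing $i$ can be built from $\{i\}$ one element at a time, each element being taken from $K(Z)$, where $Z$ is the part already built. Hence $i$ lies in a moderate number of tight sets. Let $\Gamma_0$ join indices lying in a common tight set, and let $\Gamma$ join indices at $\Gamma_0$-distance at most $2m$. Both graphs have moderate degree.

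Any $U'\subset\Omega\setminus T$ with $|U'|\le2m$ can be divided into tight sets by successive splittings into unlinked parts. Each splitting increases $|\cdot|_*$ by a factor of at most $\sqrt2$. Therefore
$$|\pi_{V'}x|_*\le2m2^m|x|_*\qquad(x\in E_{U'}) \tag{5}$$
for every union $V'$ of $\Gamma_0$-components of $U'$. Together with the regularity of $S_\tau$, this gives (b).

For (a), put $\delta=\max|p_t-p_0|$. Let $V_t$ be the union of the $\Gamma_0$-components of $S_0\cup S_t$ that meet $V\cap S_0$. It lies within $\Gamma_0$-distance $2m$ of $V\cap S_0$. Hence $V_t\cap U\subset V$, and $V_t\cap S_t$ takes only a moderate number of values. Put $z_t=\pi_{V_t}p_t$. Then $z_0=\pi_Vp_0$ and $z_t-z_0=\pi_{V_t}(p_t-p_0)$, so $|z_t-z_0|_*\le X\delta$ by (5).

By regularity, $|z_t-z_{t'}|\le X\delta$ whenever $t'=t+1$ or $V_t\cap S_t=V_{t'}\cap S_{t'}$. Starting at $t=0$, jump to the last time with the same value of $V_t\cap S_t$, take one step, and repeat. We reach $\tau$ in a moderate number of jumps, so $|z_\tau-z_0|\le X\delta$.

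Finally, $\pi_Vp_\tau-z_\tau=\pi_{V\setminus V_\tau}(p_\tau-p_0)$ lies in $E_{S_\tau}$. By (5) and regularity, its norm is at most $X\delta$. $\square$

The next lemma is a displacement inequality of the type in ([9,10]), from which we take the idea of using tangent vector fields. Here the number of subspaces is not restricted.

**Lemma 4.** *Let points $y_j$, sets $S_j$ with $|S_j|\le m$, points $p_j\in E_{S_j}$ and numbers $b_j>0$ be given for $0\le j\le M$. For an interval $J$ of indices put $\beta(J)=(\sum_{j\in J}b_j^2)^{1/2}$ and $d(J)=\operatorname{diam}\{y_j:j\in J\}$. Assume:*

(i) *$|y_j-p_j|\le b_j$, $|y_{j+1}-y_j|\le b_j$, $y_{j+1}-y_j\perp E_{S_j}$, and $\beta[0,M]\le h^m\min b_j$;*

(ii) *there is a graph of moderate degree such that, for $j<j'$ and every union $V$ of components of $U=S_j\cup S_{j'}$,*
$$|\pi_V(p_j-p_{j'})|\le X(d[j,j']+\beta[j,j']),$$
*and, if $V\subset S_{j'}$, also $|z|\le X\operatorname{dist}(z,E_{U\setminus V})$ for $z\in E_V$.*

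*Then $d[0,M]\le X'\beta[0,M]$ with a moderate $X'$.*

**Proof.** Let $\kappa(J)$ be the maximum of $|y_j-y_{j'}|/\beta[j,j']$ over $j,j'\in J$. A *$k$-frame* on $J$ is a family of linear maps $W_j:R^k\to E_{S_j}$ $(j\in J)$, one of them isometric, such that
$$\|W_j-W_{j'}\|\le\eta\,\beta[j,j']/\beta(J).$$
Here $\eta=1/(8X_2)$, where $X_2\ge2mL$ will be found independently of $\eta$ and $k$.

We shall find $X_3$ with the following property: if $J$ carries a $k$-frame and $\kappa(J)>X_3$, then some subinterval $J''$ carries a $(k+1)$-frame and $\kappa(J'')\ge\kappa(J)/X_3$. Since no $(m+1)$-frame exists, this gives $\kappa[0,M]\le X_3^{m+1}$, as required. Below, $X_3$ is taken large enough for each use of the smallness of $1/\kappa$.

Let $\kappa=\kappa(J)$ be attained at $a<a'$. Restrict to $[a,a']$ and rescale so that $|y_{a'}-y_a|=1$. Define a metric by $\rho(j,j')=\beta[j,j']/\beta[a,a']$ for $j\ne j'$. Then
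$$h^{-m}\le\rho\le1,\qquad d[j,j']\le\rho,\qquad\|W_j-W_{j'}\|\le\eta\rho,\qquad\beta[a,a']=1/\kappa.$$

1°. *The displacement is transversal to the frame.* Put $\Xi(j,j')=W_j^*(y_{j'}-y_j)$. Then $\Xi(j,j+1)=0$, and for $j<i<j'$,
$$|\Xi(j,j')-\Xi(j,i)-\Xi(i,j')|=|(W_j-W_i)^*(y_{j'}-y_i)|\le\eta\rho(j,j')^2.$$
Bisect $[a,a']$ repeatedly. In each generation $\sum\rho^2\le2$, and there are at most $2mL$ generations because $M<h^{2m}$. Thus $|\Xi(a,a')|\le4mL\eta\le1/4$. So there is a unit vector $e'$ orthogonal to the range of $W_a$ with $\langle y_{a'}-y_a,e'\rangle\ge1/2$.

2°. *Local tangent fields.* We find a unit vector $e$ orthogonal to the range of $W_a$, a set $Q\subset\Omega$ of moderate size, and an interval $J'\subset[a,a']$ with $d(J')\ge1/X_1$, such that every $2^m$-tuple in $J'$ is *solvable*. This means that there are vectors $v_j\in E_{S_j\cap Q}$, for $j$ in the tuple, with
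$$|v_j|\le X_1,\qquad|v_j-v_{j'}|\le X_1\rho(j,j'),\qquad|\langle v_j,e\rangle|\ge1/X_1.$$

Let $s=m(2^m+2)$, and let $Q_1,Q_2$ be the neighbourhoods of $S_a$ of radii $s,2s$ in the graph. For a tuple $(j_\alpha)$, let $V\subset Q_2$ be the union of the components of $\bigcup S_{j_\alpha}$ that meet $Q_1$. The *type* of the tuple consists of the sets $S_{j_\alpha}\cap V$ and the numbers $\lfloor\log_2\rho(j_\alpha,j_{\alpha'})\rfloor$, with $-\infty$ for repetitions. The number of types is at most
$$\Theta=(|Q_2|+1)^{m2^m}(mL+2)^{4^m},$$
which is moderate. Put $\zeta=1/(100\Theta)$.

*First case:* for some $i\in[a,a']$, a component $Z$ of $S_i$ misses $Q_1$ and $|\pi_Zp_i|\ge\zeta/m$. By (ii), there is a unit vector $e\perp E_{(S_a\cup S_i)\setminus Z}$ with $\langle\pi_Zp_i,e\rangle\ge1/X$. Let $Q$ be the $s$-neighbourhood of $Z$. Choose $J'\ni i$ with $\delta/2\le d(J')\le2\delta$, where $1/\delta$ is a sufficiently large moderate number. This is possible because all steps are at most $1/\kappa$.

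For a tuple in $J'$, let $V'$ be the component of $S_a\cup S_i\cup\bigcup S_{j_\alpha}$ containing $Z$. It has at most $s$ elements, so it lies in $Q$ and misses $S_a$. Put $v_j=\pi_{V'}p_j=\pi_{V'}(p_j-p_a)$. By (ii),
$$|v_j|\le X,\qquad|v_j-v_{j'}|\le X\rho,\qquad|v_j-\pi_{V'}p_i|\le X\delta.$$
Since $\langle\pi_{V'}p_i,e\rangle=\langle\pi_Zp_i,e\rangle$, the tuple is solvable.

*Second case:* there are no such $i$ and $Z$. Then $|p_j-\pi_Vp_j|\le\zeta$ for every member $j$ of every tuple. Take $e=e'$ and $Q=Q_2$. For $\nu=1,\dots,\Theta+1$, choose an interval $J_\nu$ with $d(J_\nu)\ge\zeta$ on which
$$|\langle y_j-y_a,e\rangle-10\nu\zeta|\le\zeta.$$
If each $J_\nu$ contained an unsolvable tuple, two of these, $(j_\alpha)$ and $(j'_\alpha)$, would have the same type. Let $V,V'$ be their sets, and put
$$v_{j_\alpha}=\pi_{V'}p_{j'_\alpha}-\pi_Vp_{j_\alpha}\in E_{S_{j_\alpha}\cap Q}.$$
This vector is within $4\zeta$ of $y_{j'_\alpha}-y_{j_\alpha}$. So its norm is at most 2 and $|\langle v_{j_\alpha},e\rangle|\ge4\zeta$. The Lipschitz condition follows from (ii), since corresponding distances in the two tuples agree within a factor of 2. Thus $(j_\alpha)$ is solvable, a contradiction. Some $J_\nu$ therefore serves as $J'$.

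3°. *One field on $J'$.* The affine subspaces $F(j)=\{v\in E_{S_j\cap Q}:\langle v,e\rangle=1\}$ have dimension at most $m-1$. Adjoin to $J'$ a point at distance 1 from all the others, with $F=\{0\}$. Dividing the vectors of 2° by $\langle v_j,e\rangle$, we verify the hypothesis of Lemma 2 with $D=|Q|$ and $\gamma=2X_1^4$. Hence, for a moderate $X_2\ge X_1$, there are $v_j\in E_{S_j}$ $(j\in J')$ with
$$\langle v_j,e\rangle=1,\qquad|v_j|\le X_2,\qquad|v_j-v_{j'}|\le X_2\rho.$$

4°. *Extension of the frame.* The maps $W'_j(\xi,t)=W_j\xi+tv_j$ satisfy
$$|W'_j(\xi,t)|\ge\max\{|t|-\eta|\xi|,\ |\xi|/2-X_2|t|\}\ge(|\xi|+|t|)/(10X_2).$$
Multiplying on the right by one matrix, we can make any chosen $W'_j$ isometric, and the Lipschitz constant is then at most $20X_2^2$.

Put $\lambda=\eta/(20X_2^2)$. Divide $J'$ greedily into at most $3\lambda^{-2}$ intervals, each being a single point or having $\beta\le\lambda\beta[a,a']$. Steps between these intervals are at most $1/\kappa$, so one of them, $J''$, has $d(J'')\ge\lambda^2/(6X_2)$. It carries a $(k+1)$-frame, and $\kappa(J'')\ge\kappa\lambda^2/(6X_2)$. $\square$

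**Proof of Lemma 1.** We prove by induction on $n$ that
$$\Delta(x_0)\le B(A)\sum_kr_k^2,\qquad B(A)=h^{6+4n/m+3m\Psi(A)}.$$
This suffices, since $3m\Psi(A)\le15m^2n/L\le n/m$. The case $n=1$ is immediate.

Write $B=B(A)$, $B'=h^{-4}B\ge h^2$, and $\mathcal E(t,\tau)=\sum_{t\le k<\tau}r_k^2$. Suppose, to the contrary, that $|x_0|=1$ and $\mathcal E(0,l)<1/B$. Then $|x_t|\ge1/2$ for all $t$.

While the indices of $S$ are not used, the orthogonal projection of $x_t$ onto $E_S$ is constant, and the remainder follows the process (1) for $A_S$, with the same $r_k$. So if the steps in $[t,\tau)$ use exactly the indices outside $S\ne\emptyset$, then
$$\operatorname{dist}^2(x_t,E_S)\le B(A_S)\,\mathcal E(t,\tau). \tag{6}$$
By (4), $B(A_S)\le B'$ if $|S|\ge m$, and $B(A_S)\le h^{-3m}B$ if $S$ is not regular.

Let $S^\infty(t)$ be the set of indices not used from time $t$ on. Let $t^*$ be the first time at which $\operatorname{dist}(x_t,E_{S^\infty(t)})\le1/h$. After $t^*$ the chain stays within $2/h$ of $x_{t^*}$. For $t<t^*$, inequality (6) gives $|S^\infty(t)|<m$.

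For $t<t^*$, list the indices by their next use, latest first, beginning with those of $S^\infty(t)$ in a fixed order. Let $S_k(t)$ consist of the first $k$ of them, let $\tau_k(t)$ be the time of the next use of the $k$-th, and put $d_k=\operatorname{dist}(x_t,E_{S_k(t)})$.

For $k\le|S^\infty(t)|$ we have $d_k>1/h$. For larger $k$, let $p$ be the projection of $x_t$ onto $E_{S_k(t)}$. Since $|x_{\tau_k}-p|\le d_k$, the coefficient of $p$ at the $k$-th listed vector $g_i$ is at most $d_k+r_{\tau_k}$ in modulus. Hence
$$d_{k-1}\le2\sqrt h\,(d_k+r_{\tau_k}). \tag{7}$$

Call $t$ *exceptional* if $d_k<h^{-k}$ for some $1\le k\le\min(m+1,n)$. For the least such $k$ we have $d_{k-1}\ge h^{1-k}/2$, and (7) gives
$$r_{\tau_k}\ge h^{-k},\qquad d_{k-1}\le4\sqrt h\,r_{\tau_k}.$$
In this case put $S(t)=S_{k-1}(t)$ and $t^+=\tau_k+1$. Otherwise put $S(t)=S_m(t)$ and $t^+=\tau_m(t)$. In both cases the steps in $[t,t^+)$ avoid $S(t)$, and
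$$h^{-2m}/4\le\operatorname{dist}^2(x_t,E_{S(t)})\le B'\mathcal E(t,t^+). \tag{8}$$

Define $t_0=0$ and $t_{j+1}=t_j^+$ until $t_M<t^*\le t_{M+1}$, and put $t_{M+2}=l$. Take
$$y_j=x_{t_j},\qquad S_j=S(t_j),\qquad b_j^2=4B'\mathcal E(t_j,t_{j+2}),$$
and let $p_j$ be the projection of $y_j$ onto $E_{S_j}$. Then $\beta[0,M]^2<8h^{-4}$, and $|x_t-y_j|\le b_j$ for $t_j\le t\le t_{j+1}$. Condition (i) of Lemma 4 follows from (8).

If $n\le m^3$, condition (ii) holds for the complete graph. Let $n>m^3$. Then $\mathcal E(0,l)<h^{-2m-2}$, so no time is exceptional. Each $S_{m+1}(t)$ with $t<t^*$ is regular, since otherwise (6) would give $h^{-2m-2}\le d_{m+1}^2<h^{-3m}$.

From time $t$ to time $t+1$, only the index $i_t$ changes its place in the list. So $S_m(t)\cup S_m(t+1)\subset S_{m+1}(t+1)$ is regular for $t<t_M$. Also $\tau_m(t)$ is nondecreasing. By (6), for $t_j\le t\le t_{j+1}\le t_M$, the projection of $x_t$ onto $E_{S_m(t)}$ lies within $2b_j$ of $y_j$. Lemma 3, applied to these projections, gives (ii).

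Lemma 4 now shows that $|x_t-x_0|\le8Xh^{-2}+2/h\le3/h$ for all $t$. Every index $i$ is used at some time $t$, and at that time $|\langle x_t,e_i\rangle|\le r_t\le h^{-3}$. So each of the at most $m$ nonzero coefficients of $p_0$ in the basis $\{g_i\}$ is at most $4/h$ in modulus. Hence $|p_0|\le4\sqrt{m/h}$, which contradicts $|p_0|\ge1-b_0$. Lemma 1 and Theorem 1 are proved. $\square$

We turn to Theorem 2. Let $\omega^1_n(h)\ge\omega_n(h)>0$ be the best coefficient in (2) for chains with all $q_k=1$.

In a Euclidean space, a *move along $v$* is any passage $y\to y'=y+tv$. Put $r=\max(|\langle y,v\rangle|,|\langle y',v\rangle|)$. The *work* of the move is $|t|r$, and its *size* is $\max(|t|,r)$. Rescaling $v$ does not change the work, and a move of size $\sigma$ changes $|y|^2$ by at most $2\sigma^2$. The *price* of a sequence of moves is the sum of their squared sizes. The next lemma allows us to use arbitrary moves in place of relaxation steps.

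**Lemma 5.** *Let $v_1,\dots,v_n$ be a basis whose Gram matrix has condition number at most $h$. Any sequence of moves along the $v_i$ from $y$ to $y'$ has total work at least $\omega^1_n(h)|y'-y|^2/16$.*

**Proof.** Let $T$ range over finite products of the orthoprojectors $P_i$ onto $v_i^\perp$, including the identity. Applying (2) in the span of the vectors that occur in $T$, we get
$$|z-Tz|^2\le K(|z|^2-|Tz|^2),\qquad K=4/\omega^1_n(h).$$
For fixed $w$, the function $\Phi(z)=\sup_T(|Tz|^2+\langle Tz,w\rangle)$ is convex, satisfies $\Phi(P_iz)\le\Phi(z)$, and exceeds $|z|^2+\langle z,w\rangle$ by an amount in $[0,K|w|^2/4]$.

Its Moreau envelope $\tilde\Phi(x)=\min_z(\Phi(z)+|x-z|^2)$ is convex and has a 2-Lipschitz gradient ([14]). It also satisfies $\tilde\Phi(P_ix)\le\tilde\Phi(x)$. So its derivative along $v_i$ vanishes on $v_i^\perp$, and everywhere lies between $0$ and $2\langle x,v_i\rangle$.

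Consequently, $\psi(x)=\tilde\Phi(x)-|x|^2/2$ changes during a move by at most the work of that move. Also, $\psi$ exceeds $\langle x,w\rangle/2-|w|^2/8$ by an amount in $[0,K|w|^2/4]$. The total work is therefore at least $\langle y'-y,w\rangle/2-K|w|^2/4$. Take $w=(y'-y)/K$. $\square$

From now on $k$ is large, $N=2^{2^k}$, $\epsilon=1/N$, and the constants in $O(\cdot)$ are absolute. Turning a vector cheaply through many intermediate subspaces is a known device (see [13]). We imitate $N$ such subspaces with $O(\log\log N)$ coordinates.

**Lemma 6.** *There is a Euclidean space $Y$ with a basis of $O(k)$ vectors, including two orthonormal vectors $a,b$, whose matrix has singular values in $[N^{-4},N]$ and which has the following property. Let $y,v\perp Y$, let the move $y\to y+tv$ have size at most $1/10$, and let $\mu>0$ satisfy*
$$\bigl|\mu^2-1-|y|^2+|y+tv|^2\bigr|\le16\epsilon.$$
*Then $y+a$ can be carried to $y+tv+\mu a$ by at most $N^{5k+7}$ moves along the basis vectors and $v+b$. Each move has size $O(3^k\epsilon)$, and the total price is $O(8^k\epsilon)$.*

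**Proof.** 1°. *The basis.* Put $N_j=2^{2^j}$ and $D_j=\{0,1/N_j,\dots,1-1/N_j\}$. Take orthonormal vectors, called *registers*:

- $a_0,b_0$ at level 0;
- $a_j,c_j,d_j$ at level $j$, for $1\le j\le k$, where we also write $b_j=c_j+d_j/N_{j-1}$;
- $a,b$ at level $k+1$.

The *links* of level 0 are $b_0-\tau a_0+\epsilon^3f$, for $\tau\in D_0$. The links of level $j+1$ are
$$\epsilon z-a_j+\epsilon^3f,\qquad\epsilon z-b_j+\epsilon^3f,$$
where $z$ ranges over the registers of level $j+1$ and their negatives. Each link has its own new unit vector $f$, orthogonal to the registers and to the other $f$'s. We call $f$ an *auxiliary* vector of that level.

The registers and links form the basis of $Y$. They have norms at most 2, and each $f$ is a combination of at most four of them with coefficients at most $N^3$ in modulus. This gives the bounds on the singular values. Below, coordinates are taken along the registers and auxiliary vectors.

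Suppose that the registers occurring in a link have zero coordinates, and that its auxiliary coordinate is $O(1)$. Move by $O(\epsilon^3)$ along the link, restore those registers, and repeat $N^4$ times. All sizes are $O(\epsilon^3)$. This *reset* changes the auxiliary coordinate by any prescribed amount $O(\epsilon^2)$, at price $O(\epsilon^2)$.

2°. *Claim for $0\le j\le k$.* Let $z\perp z'$ be signed registers of level $j+1$, let $\tau\in D_j$, and let $|t|\le\epsilon$. Let $x$ have zero coordinates at levels $\le j$ and auxiliary coordinates at most 1 in modulus at level $j+1$. Suppose
$$|\langle x,z\rangle|\le1,\qquad|\langle x,z'-\tau z\rangle|\le\epsilon.$$
Then at most $N^{5j+5}$ moves, of price $C_j\epsilon^2$ with $C_j=O(8^j)$, add $t(z'-\tau z)$ to $x$. The only other effect is to change two auxiliary coordinates of level $j+1$ by at most $\epsilon^3$. The increments depend on $x$ only through $\alpha=\langle x,z\rangle$.

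By homogeneity, the claim also holds *at scale* $\lambda$, with the bounds on coordinates and on $t$ multiplied by $\lambda$ and the price by $\lambda^2$.

We prove it by induction on $j$. For $j\ge1$ write $\tau=\tau_1+\tau_2/N_{j-1}$ with $\tau_1,\tau_2\in D_{j-1}$. By moves along registers, at price $O(\epsilon^2)$, add $\epsilon\alpha(a_j+\tau_1c_j+\tau_2d_j)$ to $x$; for $j=0$, add $\epsilon\alpha(a_0+\tau b_0)$. Now $\langle x,a_j\rangle=\epsilon\alpha$ and $\langle x,b_j\rangle=\epsilon\alpha\tau$. Repeat the following two operations $N^2$ times.

(A) Add $\epsilon t(b_j-\tau a_j)$. For $j=0$ this is one move of size $O(\epsilon^2)$ along a link. For $j\ge1$, apply the claim for $j-1$ twice at scale $2\epsilon$, adding $\epsilon t(c_j-\tau_1a_j)$ and then $\epsilon t(d_j-\tau_2a_j)/N_{j-1}$. Over all repetitions, the auxiliary coordinates of level $j$ stay within $4\epsilon^2$, so the claim remains applicable.

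(B) Move by $\epsilon t$ along $\epsilon z'-b_j+\epsilon^3f'$, and by $-\epsilon t\tau$ along $\epsilon z-a_j+\epsilon^3f$. This restores the registers of level $j$ and adds $\epsilon^2t(z'-\tau z)+\epsilon^4t(f'-\tau f)$. Both sizes are $O(\epsilon^2)$, because $\langle x,z\rangle=\alpha+O(\epsilon)$ and $\langle x,z'\rangle=\alpha\tau+O(\epsilon)$ throughout.

Finally, return the registers of level $j$ to zero and reset the auxiliary coordinates of level $j$ to zero. We obtain $C_j\le8C_{j-1}+O(1)$. The number of moves is at most $N^2(2N^{5j}+2)+O(N^4)\le N^{5j+5}$. The claim follows.

3°. *Short steps.* Let $P,P'\in\operatorname{span}(a,b)$ satisfy
$$1/2\le|P|\le2,\qquad|P'-P|=O(\epsilon),\qquad|P'|^2-|P|^2=O(\epsilon^2).$$
Choose signed registers $z\perp z'$ of level $k+1$, and $\tau,\tau+\epsilon\in D_k$, such that $P=\alpha(z+\tau z')+O(\epsilon)$ with $\alpha\ge1/3$. Write
$$P'-P=t_1(z'-\tau z)+t_2(z'-(\tau+\epsilon)z).$$
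The inner product with $z+\tau z'$ gives $\epsilon t_2=O(\epsilon^2)$, so $t_1,t_2=O(\epsilon)$. Two applications of the claim, at a constant scale, carry $P$ to $P'$ at price $O(8^k\epsilon^2)$. We call this a *short step*.

4°. *The passage.* Let $P$ denote the component of the current point in $\operatorname{span}(a,b)$. By $O(N)$ short steps on the unit circle, take $P$ from $a$ to $b$, back to $a$, and on to the nearby point where $\langle y+P,v+b\rangle=0$.

Next, repeat the following $N$ times. Move by $\epsilon t$ along $v+b$; this move has size at most $\epsilon$, since $|t||v|^2\le1/5$. Then make a short step that preserves $|P|$ and restores orthogonality to $v+b$.

Each repetition changes the squared norm, auxiliary coordinates apart, by at most $2\epsilon^2$. So $|P|^2$ stays within $1/50+2\epsilon$ of 1 and ends at $\mu^2+O(\epsilon)$. Another $O(N)$ short steps take $P$ to $\mu a$.

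The auxiliary coordinates of level $k+1$ accumulate amounts $O(\epsilon^2)$. Cancel these in advance by resets: at $P=b$ for the links containing $a$, and at $P=a$ for those containing $b$. This does not affect the other increments. The stated bounds follow. $\square$

Put $\Lambda=N^{1/40}$. A *converter of quality $\gamma$* is a Euclidean space $Z$ with a basis, a distinguished basis vector $p$, and a unit vector $\xi$, having the following property. Let $y,v\perp Z$, let $\lambda>0$, and let the move $y\to y+tv$ have size at most $\lambda/\Lambda$. Then $y+\lambda\xi$ can be carried to the point $y+tv+\lambda'\xi$ of the same norm, with $\lambda'>0$, by moves along the basis vectors and $v+p$ whose total work is at most $\gamma\lambda^2$. We call $\lambda^2$ the *energy* of the converter.

A plane with orthonormal basis $p,\xi$ is a converter of quality 1: move by $t$ along $v+p$, by $-t$ along $p$, and then along $\xi$.

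**Lemma 7.** *Let $(Z,p,\xi)$ be a converter of quality $\gamma$, and put $J=40(5k+7)$. Form the orthogonal sum $Z'=Z\oplus Y\oplus\operatorname{span}(s_0,\dots,s_J)$, with orthonormal $s_j$. Extend the basis of $Z$ by the vectors $z+p/\Lambda$, where $z$ ranges over the basis of $Y$ and the vectors $\Lambda^{-5}s_j$. Then $Z'$, with $p'=b+p/\Lambda$ and a suitable $\xi'$, is a converter of quality $\gamma N^{-1/2}$.*

**Proof.** Put $w_j=\epsilon\Lambda^{j-J}$ and
$$\zeta=a+\sum_{j=0}^J\Lambda\sqrt{w_j}\,s_j+\sqrt{w_0}\,\xi,\qquad\xi'=\zeta/|\zeta|.$$
Then $|\zeta|^2=1+\Sigma$ with $\Sigma\le2\Lambda^2\epsilon$. By homogeneity it suffices to start from $y+\zeta$, with a move of size at most $2/\Lambda$. Put $e=|y|^2-|y+tv|^2$, so that $|e|\le8\Lambda^{-2}$. We must reach $y+tv+\mu\zeta$, where $\mu^2=1+e/(1+\Sigma)$.

Since $|\mu^2-1-e|\le16\epsilon$, Lemma 6 supplies moves from $y+a$ to $y+tv+\mu a$, of total price $\mathcal P\le\Lambda\epsilon/2$. We shall have $Z$ perform them.

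Let $z$ be a basis vector of $Y$, one of the $\Lambda^{-5}s_j$, or $v+b$. A move of size $\sigma$ along $z$ has size at most $\Lambda\sigma$ along $\Lambda z$. So $Z$, at energy $\lambda^2$, can perform it if $\sigma\le\lambda/\Lambda^2$. In doing so it uses $z+p/\Lambda$, which is a basis vector of $Z'$ or equals $v+p'$. It remains to keep the energy of $Z$ adapted to the sizes of the moves.

The *energy of store $j$* is the square of the $s_j$-coordinate, which stays positive. Its *excess* is its difference from $\Lambda^2w_j$. The procedure below keeps this excess at most $3\Lambda w_j$ in modulus.

While the energy of $Z$ lies in $[w_j/2,2w_{j+1}]$, it can perform moves along $\Lambda^{-5}s_j$ with $|t|\le\Lambda^{-3}\sqrt{w_j}$, since these have size at most $\Lambda^{-3}\sqrt{w_j}$. A move with the largest such $|t|$ transfers energy at least $\Lambda^{-7}w_j$. So any *exchange* between $Z$ and store $j$ within this range takes $O(\Lambda^8)$ moves and work $O(\gamma\Lambda^9w_j)$.

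At rest, $Z$ has energy $w_0$. Exchanges with stores $0,\dots,j-1$ *raise* it through $w_1,w_2,\dots$ to $w_j$. The reverse exchanges *lower* it and restore those stores. Both take work $O(\gamma\Lambda^9w_j)$.

For a move of size $\sigma$ from Lemma 6, take the least $j\ge0$ with $\sigma^2\le\Lambda^{-6}w_j$. Then $j\le J$ and $w_j\le w_0+\Lambda^7\sigma^2$. Raise $Z$ to $w_j$, perform the move, return $Z$ to $w_j$ by an exchange with store $j$, and lower it. Only store $j$ has changed, by at most $2\sigma^2$. Since $N^{5k+7}w_0=\epsilon$, all these operations together take work $O(\gamma\Lambda^9(\epsilon+\Lambda^7\mathcal P))$.

A *carry* transfers an amount at most $w_{j+1}/2$ in modulus from store $j$ to store $j+1$. To make it, raise $Z$ to $w_{j+1}$, exchange with store $j$ and then with store $j+1$, and lower $Z$. The work is $O(\gamma\Lambda^9w_{j+1})$.

After each move from Lemma 6, inspect $j=0,\dots,J-1$ in turn, and carry the whole excess of store $j$ if its modulus exceeds $w_{j+1}/4$. That modulus is at most $w_{j+1}/4+3w_j/2\le w_{j+1}/2$. By induction on $j$, the moduli of the amounts carried out of any store sum to at most $2\mathcal P$. Thus the excess of store $J$ is at most $2\mathcal P\le\Lambda w_J$ in modulus, and all the carries take work $O(\gamma J\Lambda^9\mathcal P)$.

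At the end, use $|\mu^2-1|\le8\Lambda^{-2}$. One more carry for each $j=0,\dots,J-1$, followed by an exchange with store 0, gives store $j<J$ the energy $\mu^2\Lambda^2w_j$ and gives $Z$ the energy $\mu^2w_0$. Every operation preserves the norm, so store $J$ also has the required energy. The total work is $O(\gamma\Lambda^{17}\epsilon)\le\gamma N^{-1/2}$. $\square$

**Proof of Theorem 2.** Take the largest $k$ with $N^{11}\le h$. Then $N\ge h^{1/22}$ and $k\asymp\log\log h$. Apply Lemma 7 $\nu\ge1$ times, starting from the plane converter. Adjoin a further orthogonal unit vector $v_0$, and the basis vector $v_0+p/\Lambda$, where $p$ belongs to the last converter. The dimension is at most $C_2k\nu$, with $C_2$ absolute.

Let $V$ be the matrix of the resulting basis, and let $D$ be the block diagonal matrix obtained by omitting all the summands $p/\Lambda$. The singular values of $D$ lie in $[N^{-4},N]$. Each omitted $p$ is itself a column of $V$, belongs to the preceding block, and occurs in only $O(k)$ columns. So $D=V(I-G)$ with $\|G\|=O(\sqrt k/\Lambda)\le1/2$. The Gram matrix of the basis therefore has condition number at most $9N^{10}\le h$.

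Apply the last converter with $y=0$, $\lambda=1$, $v=\Lambda v_0$ and $t=\Lambda^{-3}$. The displacement is at least $\Lambda^{-2}$, and the work is at most $N^{-\nu/2}$. By Lemma 5,
$$\omega^1_n(h)\le16\Lambda^4N^{-\nu/2}\le N^{-\nu/4}\qquad(n\ge C_2k\nu).$$
For $n\ge C_2k$, take $\nu=\lfloor n/(C_2k)\rfloor$. For $2\le n<C_2k$, use the matrix of order 2 with unit diagonal and off-diagonal entry $(h-1)/(h+1)$, for which the chain $i_0=1$, $i_1=2$ gives $\omega^1_n(h)\le4/h$.

In both cases $\omega^1_n(h)<h^{-c(1+n/\log\log h)}$ for a small absolute $c$, so a chain of the required kind exists in some order at most $n$. If necessary, enlarge its matrix by a diagonal block with entries in its spectrum, and append idle steps in the new coordinates. The theorem is proved. $\square$

\* Take $\varepsilon_0=0$ and $\rho=4h/(4h+1)$ in formula (8) of ([1]). The last footnote of the English translation prints $\omega_n(h)\ge h^{-1}$, but the reason given there yields the opposite inequality.

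**CITED LITERATURE**

[1] Yu. I. Lyubich, *Rates of convergence of coordinate relaxation for a quadratic functional*, DAN (1967); translation at sovietrxiv.org/items/ru-196701.78502.
[2] S. Schechter, Comm. Pure Appl. Math., **12**, 313 (1959).
[3] A. M. Ostrowski, Rend. Mat. e Appl. (5), **14**, 140 (1954).
[4] P. Oswald, Computing, **52**, 245 (1994).
[5] R. K. Meany, SIAM J. Numer. Anal., **6**, 104 (1969).
[6] V. Patel, M. Jahangoshahi, D. A. Maldonado, arXiv:1904.11919.
[7] C. S. Güntürk, N. T. Thao, Pure Appl. Funct. Anal., **8**, 519 (2023).
[8] H. H. Bauschke, T. T. Tung, arXiv:2602.00544 (2026).
[9] B. Kirchheim, E. Kopecká, S. Müller, J. Math. Anal. Appl., **350**, 859 (2009).
[10] B. Kirchheim, E. Kopecká, S. Müller, *Monotone curves*, Math. Ann., **351** (2011).
[11] P. Shvartsman, Geom. Funct. Anal., **11**, 840 (2001).
[12] A. Montanari, Eur. Trans. Telecommun., **19**, 385 (2008).
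[13] E. Kopecká, V. Müller, Studia Math., **223**, 175 (2014).
[14] J. J. Moreau, Bull. Soc. Math. France, **93**, 273 (1965).
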